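# Lower bounds for conic scalarization in vector optimization with variable ordering structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Conic scalarization certifies properly optimal elements by sums of a linear functional and a multiple of the norm. For a partial ordering of $\mathbb R^n$, one such functional suffices after renorming. We show that for a variable ordering structure, where one norm serves all cones, the norm term can be of no help. For every $n\ge3$ we construct two smooth cones for which every fixed norm needs, in the worst case, order $\varepsilon^{-(n-2)/2}$ functionals to certify a Henig properly optimal element with margin $\varepsilon$. Linear functionals achieve the same order. With a third cone, the lower bound holds even if the norm may depend on $\varepsilon$. We also determine the exact exponents for a family of ellipsoidal cones, and we give a two-cone problem in Hilbert space in which no equivalent norm makes finitely many functionals sufficient.

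**Key Words:** Vector optimization, variable ordering structure, proper efficiency, conic scalarization, Bishop-Phelps cone, lower bound.

**Mathematics subject classifications (MSC 2020):** 90C29, 52A27, 46B03.

## 1 Introduction

A variable ordering structure attaches a cone to each point of the objective space, so that preferences can change with the values attained. It leads to the nondominated elements of Yu [18] and to the minimal elements studied by Chen and Yang [3]. Eichfelder and Ha [6] characterized both by scalarization when all cones are Bishop-Phelps cones for the norm of the space.

Eichfelder and Kasimbeyli [7] extended proper efficiency, including the notion of Henig [13], to this setting. Following the conic scalarization of Kasimbeyli [14], they used functionals $\ell(\cdot)+\alpha\|\cdot\|$ with $(\ell,\alpha)$ taken from an augmented dual cone. The pair changes with the ordering cone, while the norm stays the same. By [7, Theorem 5.8], a single functional certifies a Henig properly minimal element, provided that the cone and all its conic neighborhoods satisfy a separation property. For properly nondominated elements, [7, Theorem 5.11] gives one functional for each feasible point. Functionals of a different type were later studied in [5].

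The separation property has since been examined in general normed and topological linear spaces [8, 9, 11, 12]. It amounts to fitting one Bishop-Phelps cone strictly between the cone and its neighborhood, and it depends on the norm [9, Theorem 3.12 and Example 3.2]. Recently, García-Castaño and Melguizo-Padial [10] studied separation by finite unions of narrow cones. The cones relevant here must each contain the ordering cone, which leads to intersections. We are not aware of earlier bounds on their number when the norm is chosen optimally.

There are two natural ways to remove the separation property from the results of [7]: change the norm, or allow several functionals. For a constant ordering cone in $\mathbb R^n$ the first way succeeds, essentially by the renorming of Petschke [15]. The second way succeeds without any norm term. By Dudley's theorem [4], $O(\varepsilon^{-(n-2)/2})$ linear functionals suffice for an element that stays optimal when the cones are enlarged by $\varepsilon$.

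Our main result is that, for variable ordering structures and $n\ge 3$, the two ways together cannot improve on this order. Two smooth cones, arbitrarily close to each other, force it for every fixed norm. Three smooth cones force it even if the norm is adapted to $\varepsilon$ and to the feasible set. Against adapted norms, two nonsmooth cones force it up to a power of $\log(1/\varepsilon)$.

For a family of ellipsoidal cones with a parameter $r\in\{1,\dots,n-2\}$, we show that the exact order is $\varepsilon^{-r/2}$ for the best fixed norm and $\varepsilon^{-(r-1)/2}$ for the best adapted norm. For two such cones, the constants in the latter bound do not depend on the dimension. This yields a problem in Hilbert space where finitely many functionals never suffice.

The basic estimate uses contact points in the manner of the Aleksandrov-Bakelman-Pucci argument [2, Chapter 3]. The passage to a smallest face in Lemma 4.2 was suggested by the theory of the spherical two-piece property [1]. Counting sign patterns, as in Theorem 4.5, goes back to Warren [17].

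Section 2 defines the number to be estimated. In Section 3 we translate it into a problem on convex functions and prove the basic estimate. Section 4 contains the main examples, and Section 5 treats ellipsoidal cones.

## 2 Preliminaries

Except in Corollary 5.2, let $Y=\mathbb R^n=\mathbb R\times\mathbb R^d$ with $d=n-1\ge2$, and write its elements as $(t,x)$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ denotes an arbitrary norm on $Y$. The Euclidean unit ball, unit sphere and unit vectors of $\mathbb R^d$ are $B$, $S$ and $e_1,\dots,e_d$.

An *ordering map* $\mathcal D$ assigns to each $y\in Y$ a closed, convex and pointed cone $\mathcal D(y)\neq\{0\}$. All our ordering maps have finitely many values. After a rotation, any one such cone has the form
$$K(C):=\{\lambda(1,x)\mid \lambda\ge0,\ x\in C\}$$
with a nonempty compact convex set $C\subset\mathbb R^d$.

### 2.1 Properly optimal elements and certificates

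For $\varepsilon\in(0,1)$, the $\varepsilon$-conic neighborhood of a cone $K$ is
$$K_\varepsilon:=\{z+z'\mid z\in K,\ |z'|\le\varepsilon|z|\}.$$
We always form it with the Euclidean norm, so that different scalarizing norms are compared on the same task. For a given norm $\|\cdot\|$, the quasi-interior of the augmented dual cone [14] is
$$K^{a\#}:=\{(\ell,\alpha)\in Y^*\times\mathbb R_+\mid \ell(z)>\alpha\|z\|\ \text{ for all } z\in K\setminus\{0\}\}.$$

**Definition 2.1.** An element $\bar y$ of $A\subset Y$ is *properly minimal with margin $\varepsilon$* if $\bar y-y\notin\mathcal D(\bar y)_\varepsilon$ for all $y\in A\setminus\{\bar y\}$. It is *properly nondominated with margin $\varepsilon$* if $\bar y-y\notin\mathcal D(y)_\varepsilon$ for all $y\in A\setminus\{\bar y\}$.

Such elements are proper in the sense of Henig as defined in [7, Definition 5.1].

**Definition 2.2.** A finite set of pairs $(\ell,\alpha)$ is a *certificate of minimality* for $\bar y\in A$ if each $y\in A$ satisfies
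$$\ell(y-\bar y)+\alpha\|y-\bar y\|\ge0\tag{1}$$
for some pair of the set that belongs to $\mathcal D(\bar y)^{a\#}$. A *certificate of nondominatedness* is defined in the same way with $\mathcal D(y)^{a\#}$.

Thus [7, Theorem 5.8(i)] provides certificates with one element, and (1) is the inequality of [7, Theorem 5.11]. Other reference points $y^0$ cannot shorten a certificate. Indeed, by the triangle inequality, (1) follows from $\ell(y-y^0)+\alpha\|y-y^0\|\ge\ell(\bar y-y^0)+\alpha\|\bar y-y^0\|$.

### 2.2 The number of functionals

**Definition 2.3.** Let $N(K,\varepsilon,\|\cdot\|)$ be the least number of pairs $(\ell_j,\alpha_j)\in K^{a\#}$ such that
$$\max_j\big(\ell_j(z)+\alpha_j\|z\|\big)\ge0\quad\text{for all } z\notin-K_\varepsilon.\tag{2}$$
For an ordering map, put
$$N(\mathcal D,\varepsilon,\|\cdot\|):=\max_{y\in Y}N(\mathcal D(y),\varepsilon,\|\cdot\|),\qquad N(\mathcal D,\varepsilon):=\min_{\|\cdot\|}N(\mathcal D,\varepsilon,\|\cdot\|).$$

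Every properly minimal element with margin $\varepsilon$ has a certificate with at most $N(\mathcal D,\varepsilon,\|\cdot\|)$ elements. For properly nondominated elements, this bound is multiplied by the number of values of $\mathcal D$. Conversely, lower bounds on $N$ are realized by problems that are fixed before the norm is chosen.

**Proposition 2.4.** *Let $K_i=K(C_i)$ with $C_i\subset3B$ for $i=1,\dots,k$, and let $0<\varepsilon<1/20$. There are an ordering map with the values $K_1,\dots,K_k$, a compact set $A$ and points $\bar y_1,\dots,\bar y_k\in A$ such that:*

*(i) each $\bar y_i$ is properly minimal and properly nondominated with margin $\varepsilon$;*

*(ii) for every norm, each certificate of either kind for $\bar y_i$ has at least $N(K_i,2\varepsilon,\|\cdot\|)$ elements.*

*Proof.* Put $\bar y_i:=(0,20\,i\,e_1)$ and
$$A_i:=\{\bar y_i+z\mid |z|\le1,\ -z\notin\operatorname{int}(K_i)_{2\varepsilon}\},\qquad A:=A_1\cup\dots\cup A_k.$$
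Let $\mathcal D=K_i$ on the closed Euclidean unit ball around $\bar y_i$, and $\mathcal D=K_1$ elsewhere.

All cones $(K_j)_{2\varepsilon}$ lie in $\{(t,x)\mid|x|\le6t\}$. Hence $\bar y_i\in A_i$, and for $y\in A\setminus A_i$ the vector $\bar y_i-y$ lies in none of these cones. Together with $(K_i)_\varepsilon\setminus\{0\}\subset\operatorname{int}(K_i)_{2\varepsilon}$, this gives (i).

Every $z\notin-(K_i)_{2\varepsilon}$ has a positive multiple in $A_i-\bar y_i$. So the pairs of a certificate that belong to $K_i^{a\#}$ satisfy (2) with $2\varepsilon$, which gives (ii). □

## 3 Augmented dual cones and convex functions

### 3.1 Passing to a base of the cone

**Definition 3.1.** Let $f:\mathbb R^d\to\mathbb R$ be convex and $\delta>0$. A minimum $g$ of finitely many affine functions, called its *pieces*, is *$\delta$-admissible for $(C,f)$* if
$$C\subset\{x\mid f(x)<g(x)\}\subset\{x\mid \operatorname{dist}(x,C)<\delta\}.$$
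The least possible number of pieces is denoted by $m(C,\delta,f)$.

Admissibility is preserved if the same affine function is added to $f$ and $g$, or if both are multiplied by the same positive number.

**Lemma 3.2.** *Let $R\ge1$ and $M:=2(1+R^2)$.*

*(i) Given a norm, put $f(x):=\|(1,x)\|$. Then $m(C,M\varepsilon,f)\le N(K(C),\varepsilon,\|\cdot\|)$ for all $C\subset RB$ and $0<\varepsilon<1/M$.*

*(ii) Given a convex $f:\mathbb R^d\to\mathbb R$, there is a norm with $N(K(C),\varepsilon,\|\cdot\|)\le m(C,\varepsilon,f)$ for all $C\subset RB$ and $0<\varepsilon<1$.*

*Proof.* (i) Take pairs satisfying (2). Since $C$ is compact, each $\alpha_j$ can be increased slightly, so after scaling we may assume $\alpha_j=1$. Put $g(x):=\min_j\ell_j(1,x)$. Then $f<g$ on $C$.

If $f(x)<g(x)$, then $(1,x)\in K(C)_\varepsilon$ by (2). Thus $(1,x)$ is a positive multiple of $(1+\beta,c+b)$, where $c\in C$ and $|(\beta,b)|\le\varepsilon\sqrt{1+R^2}<1/2$. Therefore $|x-c|=|b-\beta c|/(1+\beta)<M\varepsilon$.

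(ii) For each $w\in(R+1)B$ choose $T_w\in Y^*$ with $T_w(1,\cdot)\le f$ and $T_w(1,w)=f(w)$. These functionals form a bounded set. After adding a constant to $f$, we may assume that $T_w(1,\cdot)\ge R+2$ on $(R+1)B$ for all $w$. The norm
$$\|z\|:=\max\{|z|,\ \sup_w|T_w(z)|\}$$
then satisfies $\|(1,x)\|=f(x)$ on $(R+1)B$.

Write the pieces of an $\varepsilon$-admissible function as $\ell_j(1,\cdot)$ with $\ell_j\in Y^*$. Then $(\ell_j,1)\in K(C)^{a\#}$. The set $G:=\{z\mid\|z\|<\min_j\ell_j(z)\}$ is a convex cone without its vertex. Its section at $t=1$ contains $C$ and contains no point at distance $\varepsilon$ from $C$, so it lies in $C+\varepsilon B$. As this section is nonempty and bounded, $G$ does not meet $\{t=0\}$ and hence lies in $\{t>0\}$. Thus $G\subset K(C+\varepsilon B)\subset K(C)_\varepsilon$, which is (2). □

The next proposition records the two standard upper bounds mentioned in the introduction.

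**Proposition 3.3.** *Let $K=K(C)$.*

*(i) There is a norm with $N(K,\varepsilon,\|\cdot\|)=1$ for all $\varepsilon$.*

*(ii) There is $c>0$ with $N(K,\varepsilon,\|\cdot\|)\le c\,\varepsilon^{-(n-2)/2}$ for all $\varepsilon$ and all norms. Pairs with $\alpha=0$ suffice.*

*Proof.* For (i), apply Lemma 3.2(ii) with $f=\operatorname{dist}(\cdot,C)$ and $g\equiv\varepsilon$.

By Dudley's theorem [4], every convex body in a fixed ball of $\mathbb R^d$ is contained in a polytope within Hausdorff distance $\delta$ that has $O(\delta^{-(d-1)/2})$ facets. So there is a polytope $\{x\mid\min_j\ell_j(1,x)\ge0\}$ between $C+\frac\varepsilon2B$ and $C+\varepsilon B$ with $O(\varepsilon^{-(n-2)/2})$ facets. As in the preceding proof, the pairs $(\ell_j,0)$ belong to $K^{a\#}$ and satisfy (2). □

### 3.2 A lower bound from concave envelopes

For a continuous convex function $f$ on a compact convex set $P$, let $f^P$ be its least concave majorant on $P$. We use the following standard facts, see [16]. The value $f^P(x)$ is the maximum of $\sum\theta_if(u_i)$ over all representations $x=\sum\theta_iu_i$ as a convex combination of extreme points of $P$. The function $f^P$ is upper semicontinuous and equals $f$ at extreme points. Finally, $f^P$ depends continuously on $f$ in the uniform norm.

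A *cap* of a convex body $C$ is one of the two closed parts into which $C$ is cut by a hyperplane $H$ meeting $\operatorname{int}C$. Its *base* is $C\cap H$. We call $C$, and also $K(C)$, *smooth* if $\partial C$ is of class $C^2$ with positive Gaussian curvature.

**Definition 3.4.** Let $\kappa\ge1$. A smooth body with $\kappa^{-1}B\subset C\subset\kappa B$ and gauge $\rho$ is *$\kappa$-round* if, with $u^*:=\nabla\rho(u)$,
$$\rho(x)\le\langle u^*,x\rangle+\kappa|x-u|^2,\qquad\langle u^*,v\rangle\le1-\kappa^{-1}|u-v|^2\tag{3}$$
for all $u,v\in\partial C$ and $x\in\mathbb R^d$.

Note that $\langle u^*,u\rangle=1$. The ball $B$ is $2$-round in every dimension. By Taylor's formula and compactness, every smooth body with $0$ in its interior is $\kappa$-round for some $\kappa$.

The next lemma says that, if $g$ has few pieces, then $g(0)$ is almost determined by the values of $f$ on any one hyperplane section through $0$.

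**Lemma 3.5.** *Let $C\subset\mathbb R^d$, $d\ge2$, be $\kappa$-round, let $C'$ be a cap with base $C\cap H\ni0$, and let $\tau>0$. Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-Lipschitz on $(1+\tau)C'$. Let $g$ be a minimum of $m$ affine functions with*
$$f<g\ \text{ on } C,\qquad g\le f\ \text{ on }(1+\tau)\partial C.\tag{4}$$
*Then $\gamma:=g(0)-f^{C\cap H}(0)$ is positive, and*
$$m\ge\left(\frac{c_\kappa}{\sqrt\tau}\Big(\frac{\gamma}{\gamma+L}\Big)^2\right)^{d-1},$$
*where $c_\kappa>0$ depends only on $\kappa$.*

*Proof.* Since $g$ is concave and exceeds $f$ on $C$, we have $\gamma>0$. Let $e$ be the unit normal of $H$ pointing into $C'$. Put $\Sigma:=C'\cap\partial C$ and $\Lambda:=\gamma+3\kappa L$.

*Step 1: normalization.* Choose an affine function $b$ with $b\ge f$ on $C\cap H$ and $b(0)=f^{C\cap H}(0)$. For $u\in\Sigma$, the Lipschitz condition gives $b(0)-f(u)\le2\kappa L$ and $f((1+\tau)u)-f(u)\le\tau\kappa L$. Subtract $b+\gamma/2$ from $f$ and $g$. For the new functions,
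$$f\le-\frac\gamma2\ \text{ on }C\cap H,\qquad g(0)=\frac\gamma2,\qquad\frac{f((1+\tau)u)-f(u)}\tau-f(u)\le\Lambda\ \text{ on }\Sigma.\tag{5}$$
The Lipschitz condition is not used again.

*Step 2: contact points.* Let $p\in H$ with $|p|\le\gamma/(4\kappa)$. Then $f(v)-\langle p,v\rangle\le-\gamma/4$ on $\Sigma\cap H$. So the quotient $(f(v)-\langle p,v\rangle)/\langle e,v\rangle$ attains its maximum $\mu$ over $\Sigma\setminus H$ at some point $u$. With $q:=p+\mu e$,
$$f\le\langle q,\cdot\rangle\ \text{ on }\Sigma,\qquad f(u)=\langle q,u\rangle.\tag{6}$$

Let $\sigma$ be a subgradient of $f$ at $u$. By (6), $\langle\sigma-q,\cdot\rangle$ has a local maximum on $\partial C$ at $u$, so $\sigma-q=\lambda u^*$ for some $\lambda\in\mathbb R$. By (5), $\lambda=\langle\sigma,u\rangle-f(u)\le\Lambda$. The subgradient inequality now gives
$$f(v)\ge\langle q,v\rangle-\Lambda(1-\langle u^*,v\rangle)\quad\text{for } v\in\Sigma.$$
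Let $\tilde f$ be the positively homogeneous extension of $f|_\Sigma$ to the half-space $\{x\mid\langle e,x\rangle\ge0\}$. By (3) and (6), on this half-space
$$\langle q,x\rangle-\kappa\Lambda|x-u|^2\le\tilde f(x)\le\langle q,x\rangle.\tag{7}$$
Using (4), assign to $p$ a piece $a$ of $g$ with $a((1+\tau)u)\le f((1+\tau)u)$.

*Step 3: nearby contact points have nearby slopes.* Let $p',q',u'$ be a second triple as in Step 2, with $p'\ne p$, and put $D:=|u-u'|$. Apply (7) for both triples at $x=u'+h(p-p')/|p-p'|$, where $h>0$. Since $\langle q-q',u'\rangle\ge0$ by (6), we get
$$h|p-p'|\le\langle q-q',x\rangle\le\kappa\Lambda(D+h)^2.$$
Dividing by $h$ and taking the infimum over $h$ yields
$$|p-p'|\le4\kappa\Lambda D.\tag{8}$$

*Step 4: one piece serves only nearby contact points.* Suppose that the same piece $a$ is assigned to $p$ and $p'$, and put $s:=a(0)\ge\gamma/2$. From $(1+\tau)a(u)=a((1+\tau)u)+\tau s$ and (5) we obtain $a(u)\le f(u)+\tau(s+\Lambda)$. The same holds at $u'$.

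For $x=u+\theta(u'-u)$ with $\theta\in[0,1]$, it follows from (6) and (3) that
$$a(x)\le\langle q,x\rangle+\tau(s+\Lambda),\qquad1-\rho(x)\ge(\theta/\kappa-\kappa\theta^2)D^2.$$
Since $f\le a$ on $\Sigma$, we also have $\tilde f(x)\le a(x)-s(1-\rho(x))$. Together with the lower bound in (7), this gives
$$\big(s\theta/\kappa-\kappa(s+\Lambda)\theta^2\big)D^2\le\tau(s+\Lambda).$$
The choice $\theta=s/(2\kappa^2(s+\Lambda))$ yields
$$D\le2\kappa^{3/2}(1+\Lambda/s)\sqrt\tau\le6\kappa^{3/2}\Lambda\sqrt\tau/\gamma.$$

*Step 5: counting.* By (8) and Step 4, the vectors $p$ assigned to one piece lie in a ball of radius $24\kappa^{5/2}\Lambda^2\sqrt\tau/\gamma$. So $m$ such balls cover a ball of radius $\gamma/(4\kappa)$ in the $(d-1)$-dimensional space $H$. Comparing volumes and using $\Lambda\le3\kappa(\gamma+L)$ proves the claim. □

If $\rho_0B\subset C$, then $C+\delta B\subset(1+\delta/\rho_0)C$. Hence every $\delta$-admissible function satisfies (4) with $\tau=\delta/\rho_0$. Condition (4) is also preserved under restriction to linear subspaces.

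**Corollary 3.6.** *Let $C$ be smooth and $\delta_\nu\to0$. Let $g_\nu$ be $\delta_\nu$-admissible for $(C,f_\nu)$ with $o(\delta_\nu^{-(d-1)/2})$ pieces.*

*(i) Let $f_\nu$ be $L_\nu$-Lipschitz on a fixed neighborhood of a cap with base $C\cap H$, and let $x\in H\cap\operatorname{int}C$. Then $L_\nu>0$ for large $\nu$, and*
$$g_\nu(x)-f_\nu^{C\cap H}(x)=o(L_\nu).$$

*(ii) If $f_\nu=f$ for all $\nu$, then $f$ is not affine on any neighborhood of a point of $\partial C$.*

*Proof.* (i) Move $x$ to the origin. By Lemma 3.5, the difference $\gamma_\nu$ in question is positive and $\gamma_\nu/(\gamma_\nu+L_\nu)\to0$.

(ii) By strict convexity, such a neighborhood contains a small cap in its interior. After subtracting an affine function we could take $L_\nu=0$ in (i). □

### 3.3 Relation to Bishop-Phelps cones

A cone is a *Bishop-Phelps cone* for $\|\cdot\|$ if it equals $\{z\mid\|z\|\le\phi(z)\}$ for some $\phi\in Y^*$. For smooth cones, nothing is gained by allowing a bounded number of functionals in place of one.

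**Theorem 3.7.** *Let $K=K(C)$ be smooth, and fix a norm. If $K$ is a Bishop-Phelps cone for this norm, then $N(K,\varepsilon,\|\cdot\|)=1$ for all $\varepsilon$. Otherwise*
$$\liminf_{\varepsilon\to0}\sqrt\varepsilon\,N(K,\varepsilon,\|\cdot\|)>0.$$

*Proof.* In the first case, by compactness, $(\phi,\alpha)$ satisfies (2) for $\alpha<1$ close to $1$.

Now suppose that the lower limit is zero, and put $f(x):=\|(1,x)\|$. Lemma 3.2 gives $\delta_\nu\to0$ and $\delta_\nu$-admissible functions $g_\nu$ with $o(\delta_\nu^{-1/2})$ pieces. Let $I$ be a chord of $C$ through $x\in\operatorname{int}C$. Lemma 3.5, applied in a plane containing $I$ with origin $x$, gives
$$f^I(x)\le f^C(x)\le g_\nu(x)\to f^I(x).$$
The function $f^I$ is affine and agrees with $f$ at the ends of $I$. Thus $f^C$ coincides on $\operatorname{int}C$ with an affine function $b=\phi(1,\cdot)$, and $b=f$ on $\partial C$.

If the convex set $\{f\le b\}$ were larger than $C$, it would contain a point of $\partial C$ in its interior. There the convex function $f-b$ would have a local maximum and so vanish nearby, contrary to Corollary 3.6(ii). Hence the pointed convex cone $\{z\mid\|z\|\le\phi(z)\}$ has the bounded section $C$ at $t=1$, and it equals $K$. □

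## 4 Ordering maps with two or three values

### 4.1 Smooth cones

We take a ball, the same ball with a small bump, and a larger ball crossing both. The essential feature of the bump is that its rim contains no circle.

**Example 4.1.** Let $\pi(u):=\sum_{i=1}^{d-1}u_i^{2i}$. Choose $c_0>0$ so small that $u\in S$ and $\pi(u)\le c_0$ imply $|u_d|>1/2$, and put
$$U:=\{u\in S\mid u_d>0,\ \pi(u)<c_0\}.$$

The rim $\operatorname{cl}U\setminus U$ contains no circle. Indeed, along a circle each coordinate is a trigonometric polynomial of degree at most one. Let $i\le d-1$ be the largest index for which $u_i$ is not constant. Then $\pi$ has degree exactly $2i$ along the circle, whereas $\pi=c_0$ on the rim.

Let $\psi:=\exp(-1/(c_0-\pi))$ on $U$ and $\psi:=0$ on $S\setminus U$. This function is of class $C^\infty$. Put
$$C_1:=B,\qquad C_2:=\{\lambda u\mid u\in S,\ 0\le\lambda\le1+\eta\psi(u)\},\qquad C_3:=e_d+\tfrac53B.$$
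Here $\eta\in(0,1/4)$ is any number small enough that $C_2$ is a smooth convex body. Write $C_i^+:=\{x\in C_i\mid x_d\ge0\}$. Since $C_3=\{x\mid|x|^2\le\frac{16}9+2x_d\}$, we have
$$C_1^+\subset C_2^+\subset\operatorname{int}C_3,\qquad\{x\in C_3\mid x_d\le-\tfrac12\}\subset\operatorname{int}\big(\tfrac9{10}B\big).\tag{9}$$

**Lemma 4.2.** *Let $f$ be a convex function on $\operatorname{int}C_3$. Suppose that, for $i=1,2$ and every cap of $C_i$ that is contained in $C_i^+$ and has base $C_i\cap H$,*
$$f^{C_i^+}=f^{C_i\cap H}\quad\text{on } H\cap\operatorname{int}C_i.\tag{10}$$
*Then $f$ is affine on $C_2^+$.*

*Proof.* Assume that it is not. Put $h_i:=f^{C_i^+}$ and $\Delta:=h_2-h_1$, so that $\Delta\ge0$ on $C_1^+$. Consider the open set
$$E:=\{x\in\operatorname{int}C_1^+\mid\Delta(x)>0\}.$$

*Step 1: the location of $E$.* The function $h_2-f$ is concave, nonnegative and not identically zero. Hence it is positive on $\operatorname{int}C_2^+$, which contains $U$. Since $h_1=f$ on $U$, we get
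$$\Delta>0\quad\text{on } U.\tag{11}$$
At points of $U$, the function $h_2$ is continuous and $h_1$ is upper semicontinuous. So $E\ne\emptyset$.

Suppose that a hyperplane $H$ cuts off caps of $C_1$ and $C_2$ that lie in $\{x_d\ge0\}$ and have the same base. Then $\Delta=0$ on $H\cap\operatorname{int}B$ by (10). This applies to $H=\{x_d=\lambda\}$ for $0\le\lambda\le1/2$. It also applies to $H=\{\langle v,x\rangle=1-\lambda\}$ for all small $\lambda>0$, if $v\in S\setminus\operatorname{cl}U$ and $v_d>0$, because the two strictly convex bodies coincide near $v$. Therefore
$$E\subset\{x_d>1/2\},\qquad S\cap\operatorname{cl}E\subset\operatorname{cl}U.\tag{12}$$
As $\operatorname{int}C_1^+$ is connected, there are points $x^\nu\in E$ converging to some $\bar x\in\operatorname{int}C_1^+$ with $\Delta(\bar x)=0$.

*Step 2: contact sets.* Choose affine functions $b_\nu\ge h_1$ with $b_\nu(x^\nu)=h_1(x^\nu)$, and put
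$$Z_\nu:=\{u\in S\cap C_1^+\mid f(u)=b_\nu(u)\}.$$
Then $x^\nu\in\operatorname{co}Z_\nu$ and $h_1=b_\nu$ on $\operatorname{co}Z_\nu$. So $\Delta$ is concave on this set. For $u\in Z_\nu$, the half-open segment $[x^\nu,u)$ therefore lies in $E$. By (12), $Z_\nu\subset\operatorname{cl}U$.

The functions $b_\nu$ form a bounded sequence because $\bar x$ is an interior point. Passing to a subsequence, assume that $b_\nu\to b$ and that $Z_\nu\to Z\subset\operatorname{cl}U$ in the Hausdorff metric. Then $\bar x\in\operatorname{co}Z$, $b\ge f$ on $C_1^+$, and $b=f$ on $Z$. Hence $h_1=b$ on $\operatorname{co}Z$, and $\Delta$ is concave there.

*Step 3: some face of $\operatorname{co}Z$ is a segment.* Let $G$ be the face of $\operatorname{co}Z$ with $\bar x$ in its relative interior. It has positive dimension since $\bar x\notin S$. The nonnegative concave function $\Delta$ vanishes at $\bar x$, and thus on all of $G$. By (11), $G\cap U=\emptyset$.

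Let $G'$ be a face of $G$ of least positive dimension. Its relative boundary consists of extreme points of $\operatorname{co}Z$, so it lies in $Z\setminus U\subset\operatorname{cl}U\setminus U$. If $\dim G'\ge2$, a two-dimensional section of $G'$ through a relative interior point has its whole relative boundary in $S$. That boundary is then a circle in the rim, which is impossible. So $G'=[u,v]$ with distinct $u,v\in Z$.

*Step 4: the segment contradicts (10).* The midpoint $w$ of $[u,v]$ satisfies $|w|<1$ and $w_d>1/2$. Choose a hyperplane $H$ through $w$ that misses $u$ and $v$. Take its normal so close to $e_d$ that $H$ cuts off a cap of $B$ contained in $\{x_d>0\}$.

Choose $w^\nu\in\operatorname{co}Z_\nu$ with $w^\nu\to w$, and let $H_\nu$ be the hyperplane through $w^\nu$ parallel to $H$. For large $\nu$, (10) gives
$$b_\nu(w^\nu)=h_1(w^\nu)=f^{B\cap H_\nu}(w^\nu).$$
Since $f\le b_\nu$, a convex combination attaining the right-hand side uses only points of $Z_\nu\cap H_\nu$. By Carathéodory's theorem we may pass to the limit and obtain $w\in\operatorname{co}(Z\cap H)$.

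But $[u,v]$ is a face of $\operatorname{co}Z$. A representation of $w$ by points of $Z$ can therefore use only $Z\cap[u,v]=\{u,v\}$, and neither point lies in $H$. This is a contradiction. □

We now prove the main result. By Proposition 3.3(ii), the order in both parts is best possible.

**Theorem 4.3.** *Let $n\ge3$, and let $C_1,C_2,C_3$ be as in Example 4.1.*

*(i) If $\mathcal D$ takes the values $K(C_1)$ and $K(C_2)$, then for every norm*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{(n-2)/2}N(\mathcal D,\varepsilon,\|\cdot\|)>0.$$

*(ii) If $\mathcal D$ takes the values $K(C_1)$, $K(C_2)$ and $K(C_3)$, then*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{(n-2)/2}N(\mathcal D,\varepsilon)>0.$$

*Proof.* Suppose that one of the assertions fails. By Lemma 3.2(i), there are $\delta_\nu\to0$, convex functions $f_\nu$, and $\delta_\nu$-admissible functions $g_{i,\nu}$ for $(C_i,f_\nu)$ with $o(\delta_\nu^{-(d-1)/2})$ pieces. In case (i) we have $i=1,2$, and $f_\nu$ does not depend on $\nu$. In case (ii) we have $i=1,2,3$.

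We first show that, if $f_\nu\to f$ locally uniformly on $\operatorname{int}C_3$, then $f$ is affine on $C_2^+$. By (9) and [16, Theorem 10.6], the $f_\nu$ then have a common Lipschitz constant near $C_2^+$. For $i=1,2$, a cap as in Lemma 4.2, and $x\in H\cap\operatorname{int}C_i$, Corollary 3.6(i) gives
$$f_\nu^{C_i\cap H}(x)\le f_\nu^{C_i^+}(x)\le g_{i,\nu}(x)\le f_\nu^{C_i\cap H}(x)+o(1).\tag{13}$$
So $f$ satisfies (10), and Lemma 4.2 applies.

(i) Here $f_\nu=f$, so $f$ is affine near the point $e_d\in\partial C_1\cap\operatorname{int}C_2^+$. This contradicts Corollary 3.6(ii).

(ii) Subtracting affine functions, we may assume $f_\nu\ge0=f_\nu(0)$. Put $\omega_\nu:=\max_Bf_\nu$. By convexity, $f_\nu$ is $10\omega_\nu$-Lipschitz on $\frac9{10}B$. Apply Corollary 3.6(i) to the cap of $C_3$ in (9) and to the point $-e_d/2$. For large $\nu$ we get
$$\omega_\nu>0,\qquad g_{3,\nu}(-e_d/2)\le2\omega_\nu.$$
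Rescale so that $\omega_\nu=1$.

Some piece of $g_{3,\nu}$ is now at most $2$ at the interior point $-e_d/2$ of $C_3$. It exceeds $f_\nu\ge0$ on $C_3$, so it is bounded there independently of $\nu$. Hence the $f_\nu$ are uniformly bounded on $C_3$. By [16, Theorem 10.9], a subsequence converges locally uniformly on $\operatorname{int}C_3$ to a convex function $f$.

As shown above, $f$ is affine on $C_2^+$. Since $f\ge0=f(0)$, it vanishes on $B\cap H$ for $H=\{x_d=0\}$. By (13), $g_{1,\nu}(0)\to0$ along the subsequence. On the other hand, for every $x\in B$,
$$2g_{1,\nu}(0)\ge g_{1,\nu}(x)+g_{1,\nu}(-x)\ge f_\nu(x).$$
Thus $g_{1,\nu}(0)\ge1/2$, a contradiction. □

**Remark 4.4.** The cone $K(C_3)$ cannot be omitted in (ii). For $f=\operatorname{dist}(\cdot,C_1)+\varepsilon^{-1}\operatorname{dist}(\cdot,C_2)$, the constants $\varepsilon$ and $1$ are $\varepsilon$-admissible for $C_1$ and $C_2$, respectively. So the two cones in (i) have $N(\mathcal D,\varepsilon)=1$, although every fixed norm needs the largest possible order.

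### 4.2 Two cones and a norm depending on the margin

Other pairs of cones do force the full exponent against adapted norms.

**Theorem 4.5.** *For every $n\ge3$ there are an ordering map with two values and $c>0$ such that, for all small $\varepsilon$,*
$$N(\mathcal D,\varepsilon)\ge c\,\varepsilon^{-(n-2)/2}\big(\log(1/\varepsilon)\big)^{-(2n-3)}.$$

*Proof.* All constants in this proof depend only on $n$. Since $\sum l^{-2}<\infty$, the sphere $S$ contains disjoint spherical discs with radii proportional to $l^{-2}$, $l\in\mathbb N$. In the concentric disc of half the radius, choose a maximal $2^{-l}$-separated set $X_l$. Its cardinality $q_l$ has order $(2^ll^{-2})^{d-1}$. We keep only $l\ge l_0$, with $l_0$ large. Then each $u\in X_l$ has distance at least $2^{-l}$ from all other points of $X:=\bigcup_{l\ge l_0}X_l$.

Call a coloring $\chi:X_l\to\{1,2\}$ *$m$-realizable* if there are minima $g_1,g_2$ of $m$ affine functions each such that
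$$g_{\chi(u)}(u)<g_{3-\chi(u)}(u)\quad\text{for all } u\in X_l.$$
Such a coloring is determined by the signs of the numbers $a(u)-a'(u)$, where $a$ is a piece of $g_1$ and $a'$ a piece of $g_2$. These are $q_lm^2$ linear forms in the $2mn$ coefficients.

By the standard count of faces in a hyperplane arrangement, $p$ linear forms on $\mathbb R^j$ have at most $\sum_{i\le j}2^i\binom pi\le(2p+1)^j$ sign vectors. So at most $(2q_lm^2+1)^{2mn}$ colorings are $m$-realizable. This number is less than $2^{q_l}$ for $m=m_l:=\lfloor c'q_l/l\rfloor$ with a small $c'>0$. Choose $\chi:X\to\{1,2\}$ so that no restriction $\chi|_{X_l}$ is $m_l$-realizable.

For $i=1,2$ put
$$P_i:=\{x\in B\mid\langle u,x\rangle\le1-\tfrac12 4^{-l}\ \text{ for all } l\ge l_0\text{ and } u\in X_l\text{ with }\chi(u)=i\},$$
and let $\mathcal D$ take the values $K(P_1)$ and $K(P_2)$. By the separation of the points, each $u\in X_l$ belongs to $P_{3-\chi(u)}$. Its distance from $P_{\chi(u)}$ is at least $\frac124^{-l}$.

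Let $f$ be any convex function, and let $g_i$ be $\delta$-admissible for $(P_i,f)$ with $\delta\le\frac124^{-l}$. Then
$$g_{\chi(u)}(u)\le f(u)<g_{3-\chi(u)}(u)\quad\text{for all } u\in X_l.$$
Hence $g_1$ or $g_2$ has more than $m_l$ pieces. By Lemma 3.2(i) with $R=1$, we have $N(\mathcal D,\varepsilon)>m_l$ whenever $8\varepsilon\le4^{-l}$. The largest such $l$ gives the claim. □

## 5 Ellipsoidal cones

We now consider cones that differ only in the weights given to groups of objectives. Let $k\ge2$ and $s\ge1$ with $ks\le d$, and take an orthogonal decomposition
$$\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_k,\qquad\dim V_1=\dots=\dim V_k=s.$$
Write $x^{(j)}$ for the component of $x$ in $V_j$. In this section,
$$\rho_i(x):=\big(|x|^2-\tfrac34|x^{(i)}|^2\big)^{1/2},\qquad C_i:=\{x\mid\rho_i(x)\le1\},\qquad i=1,\dots,k.$$
Thus $C_i$ is the ball stretched by the factor $2$ along $V_i$, and $B\subset C_i\subset2B$.

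**Theorem 5.1.** *Let $\mathcal D$ take the values $K(C_1),\dots,K(C_k)$, and put $r:=(k-1)s$. There are absolute constants $c_1,c_2>0$ with the following properties.*

*(i) For every norm, $\liminf_{\varepsilon\to0}\varepsilon^{r/2}N(\mathcal D,\varepsilon,\|\cdot\|)>0$. For a suitable norm, $N(\mathcal D,\varepsilon,\|\cdot\|)\le(c_2/\varepsilon)^{r/2}$ for all $\varepsilon$.*

*(ii) For $0<\varepsilon<1/10$,*
$$\Big(\frac{c_1}{k^8\varepsilon}\Big)^{(r-1)/2}\le N(\mathcal D,\varepsilon)\le2\Big(\frac{c_2}\varepsilon\Big)^{(r-1)/2}.$$

*Proof.* We use Lemma 3.2 with $R=2$.

*Lower bounds.* Let $g_i$ be $\delta$-admissible for $(C_i,f)$ with at most $m$ pieces, where $\delta=10\varepsilon$. Then (4) holds with $\tau=\delta$. Normalize $f\ge0=f(0)$, and put $\omega:=\max_ig_i(0)>0$. After relabeling, $\omega=g_1(0)$.

For each $j$ there is a vector $w_j$ with $f\le\omega+\langle w_j,\cdot\rangle$ on $C_j$. In particular, $f(x)\le f(x)+f(-x)\le2\omega$ on $C_j$.

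Put $V:=V_2\oplus\dots\oplus V_k$ and $\beta:=3/(8(k-1))$. Then $\dim V=r$ and $C_1\cap V=B\cap V$. For $u\in S\cap V$ we have $\rho_j(u)\le1-\frac38|u^{(j)}|^2$, so the average of $\rho_2(u),\dots,\rho_k(u)$ is at most $1-\beta$. By convexity,
$$f(u)\le\rho_j(u)f\big(u/\rho_j(u)\big)\le\omega\rho_j(u)+\langle w_j,u\rangle.$$
Averaging over $j=2,\dots,k$ shows that $f$ is bounded on $S\cap V$ by $(1-\beta)\omega$ plus a linear function. Hence
$$g_1(0)-f^{B\cap V}(0)\ge\beta\omega.\tag{14}$$

In (i), $f$ is a fixed Lipschitz function. If it does not vanish identically on $\bigcup_jC_j$, then $\omega$ is bounded away from zero independently of $\delta$. Apply Lemma 3.5 to the section of $C_1$ by $V\oplus\mathbb Rv$, where $0\ne v\in V_1$, with $H=V$. By (14), $m\ge c\,\delta^{-r/2}$ with $c>0$ independent of $\delta$.

If $f$ vanishes on $\bigcup_jC_j$, then it vanishes near the points of $S\cap V_2\subset\partial C_1\cap\operatorname{int}C_2$. In this case Corollary 3.6(ii) gives the lower bound in (i), since $d-1\ge r$.

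For (ii) we may assume $r\ge2$ and $\delta\le\beta/2$. Otherwise the asserted lower bound is at most $1$, provided that $c_1$ is small. Each $u\in S\cap V$ has $\rho_j(u)\le1-\beta$ for some $j$, so $0\le f\le2\omega$ on $(1+\beta)B\cap V$. Thus $f|_V$ is $(4\omega/\beta)$-Lipschitz on $(1+\beta/2)B\cap V$.

Apply Lemma 3.5 in the space $V$ to the $2$-round body $B\cap V$, with any hyperplane of $V$ through $0$. By (14), $\gamma\ge\beta\omega$, so $\gamma/(\gamma+L)\ge\beta^2/5$. Therefore $m\ge(c\beta^4/\sqrt\delta)^{r-1}$ with an absolute constant $c>0$, as required.

*Upper bounds.* Put $\eta:=\varepsilon/4$ and
$$F(x):=|x^{(0)}|^2+\tfrac14\sum_{j=1}^k|x^{(j)}|^2.$$
Then $\rho_i(x)^2=F(x)+|Q_ix|^2$ for suitable linear maps $Q_i:\mathbb R^d\to\mathbb R^r$. A function $g_i$ is $\varepsilon$-admissible for $(C_i,f)$ as soon as
$$C_i\subset\{f<g_i\}\subset\{\rho_i<1+2\eta\}.\tag{15}$$

For (i), take $f=F$. Let $W$ be a $\sqrt\eta$-net of the ball of radius $2$ in $\mathbb R^r$ with at most $(5/\sqrt\eta)^r$ points, and put
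$$g_i(x):=1+\eta+\min_{w\in W}\big(|w|^2-2\langle w,Q_ix\rangle\big).$$
Then
$$g_i(x)-f(x)=1+\eta-\rho_i(x)^2+\min_{w\in W}|Q_ix-w|^2.$$
This is positive on $C_i$ and nonpositive where $\rho_i^2=1+2\eta$. Since $\{f<g_i\}$ is convex, (15) follows. The function $f$, and hence the norm, does not depend on $\varepsilon$.

For (ii), let $\varphi(\lambda):=-\sqrt{1+\eta-\lambda}$ on $[0,1]$, continued along its tangent for $\lambda\ge1$. This function is convex and increasing, and it vanishes at $1+2\eta$. On $[0,1+2\eta]$ it satisfies $\varphi(\lambda)^2\le1+2\eta-\lambda$. Take $f:=\varphi\circ F$.

Let $W$ be an $h$-net of the unit sphere of $\mathbb R^r$, with $h=\sqrt{\eta/2}$, consisting of at most $2(6/h)^{r-1}$ unit vectors. Put $g_i(x):=-\max_{w\in W}\langle w,Q_ix\rangle$. Then
$$-|Q_ix|\le g_i(x)\le-(1-\eta/4)|Q_ix|\le-|Q_ix|/\sqrt{1+\eta}.$$
On $C_i$ we have $|Q_ix|^2\le1-F(x)$, and therefore $f<g_i$. Conversely, $f(x)<g_i(x)$ implies $F(x)<1+2\eta$ and $|Q_ix|^2<(1+\eta)(1+2\eta-F(x))$. Hence $\rho_i(x)^2<(1+\eta)(1+2\eta)$, which proves (15). □

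With $s=1$, every value $r=1,\dots,n-2$ occurs. With $k=2$ and $s=\lfloor(n-1)/2\rfloor$, two ellipsoidal cones require exponentially many functionals in $n$ at a fixed small margin, whatever the norm. This has the following consequence in the reflexive spaces considered in [7].

**Corollary 5.2.** *In the Hilbert space $Y=\mathbb R\times\ell_2\times\ell_2$, let*
$$K_i:=\big\{(t,x)\ \big|\ t\ge\big(|x|^2-\tfrac34|x^{(i)}|^2\big)^{1/2}\big\},\qquad i=1,2.$$
*There are an ordering map with these two values, a closed bounded set $A$, and points $\bar y_1,\bar y_2\in A$ that are properly minimal and properly nondominated with a positive margin, such that the following holds. For every equivalent norm on $Y$, at least one of the two points has no finite certificate of either kind.*

*Proof.* Fix $\varepsilon<1/20$ with $c_1/(2^9\varepsilon)\ge4$. The construction of Proposition 2.4 works unchanged and gives a closed bounded set $A$. Certificates for both points would yield finite families satisfying (2) for $K_1$ and $K_2$, with margin $2\varepsilon$.

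Let $Y_s:=\mathbb R\times\mathbb R^s\times\mathbb R^s\subset Y$. A nonzero vector belongs to $(K_i)_{2\varepsilon}$ exactly if it makes an angle of at most $\arcsin(2\varepsilon)$ with a nonzero vector of $K_i$. The orthogonal projection onto $Y_s$ maps $K_i$ into itself and does not increase acute angles with vectors of $Y_s$. Hence
$$(K_i)_{2\varepsilon}\cap Y_s=(K_i\cap Y_s)_{2\varepsilon},$$
where the right-hand side is formed in $Y_s$.

So the restricted families satisfy (2) in $Y_s$ for the restricted norm. By Theorem 5.1(ii) with $k=2$, the larger family has at least $2^{s-1}$ elements. This is impossible for large $s$. □

## 6 Conclusions

For a partial ordering of $\mathbb R^n$, a change of norm removes the need for a separation hypothesis in conic scalarization. For variable ordering structures with one common norm and $n\ge3$, it does not. Without that hypothesis, the single functional of [7, Theorem 5.8] must in the worst case be replaced by order $\varepsilon^{-(n-2)/2}$ functionals, which is the order that linear functionals achieve. In Hilbert space, no finite number need suffice.

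Two questions remain open. The constant in Theorem 4.3(ii) comes from a compactness argument, and we have no explicit value for it. We also do not know whether the logarithmic factor in Theorem 4.5 can be removed, that is, whether two fixed cones can force the exact order $\varepsilon^{-(n-2)/2}$ against norms adapted to $\varepsilon$.
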